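# The Oracle Complexity of Convex Cone Programs under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods solve convex cone programs satisfying Slater's condition at the rate $\mathcal O(1/k)$, or $\mathcal O(1/k^2)$ under strong convexity, and these rates are regarded as optimal. We show that their optimality depends on the cone. For nonlinear inequality and semidefinite constraints, Slater's condition yields an $\mathcal O(1/k^2)$ rate, and a linear rate under strong convexity. The number of Jacobian-vector products per iteration is independent of the dimensions and the accuracy. For the second-order cone, the known rates cannot be improved. For affine constraints, we determine the deterministic oracle complexity up to absolute constants. With relative accuracy $\varepsilon$ and normalized Slater margin $1/\chi$, it is
$$\frac{\chi}{\varepsilon},\qquad \min\Big\{\frac{\chi}{\varepsilon},\ \Big(\frac{\chi^2}{\varepsilon}\Big)^{2/3},\ \chi^4+\frac{\chi}{\sqrt\varepsilon}\Big\},\qquad \min\Big\{\Big(\frac{\chi}{\varepsilon}\Big)^{2/3},\ \chi^2\Big\}$$
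for the second-order cone, the semidefinite cone, and the orthant, respectively. For the orthant, $\mathcal O(\chi^2)$ products give an exact solution.

## 1. Introduction

We study how many first-order oracle calls are needed to solve the convex cone program
$$F^\star:=\min_{x\in\mathbb R^p}\big\{F(x):=f(x)+h(x)\quad\text{s.t.}\quad g(x)\in-\mathcal K\big\},\tag{CP}$$
where

1. $f$ is smooth and convex, and $h$ is proper, closed, and convex;
2. $\mathcal K$ is a proper cone in a Euclidean space $\mathbb E$;
3. $g:\mathbb R^p\to\mathbb E$ is Lipschitz continuous, smooth, and $\mathcal K$-convex, and is accessed through values $g(x)$ and products $g'(x)^*y$.

Zhu, Liu, and Tran-Dinh [16, Theorem 4.1] treat (CP) for an arbitrary proper cone under Slater's condition. They obtain the rate $\mathcal O(1/k)$, and $\mathcal O(1/k^2)$ when $F$ is strongly convex. They describe both rates as optimal by reference to the linear case. Slater's condition enters their analysis only through strong duality. This suggests a question:

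> *Are these rates still optimal on the problems that satisfy Slater's condition, and does the answer depend on the cone?*

**Representative cones.** We answer the question for the orthant $\mathbb R^n_+$, the semidefinite cone $\mathbb S^n_+$, and the second-order cone $\mathbb L^n:=\{(t,z)\in\mathbb R\times\mathbb R^n:\|z\|\le t\}$. The answer is expressed through the ratio $\chi:=M_gD/\delta$. Here $M_g$ is the Lipschitz constant of $g$, $\delta$ is the margin of a Slater point, and $D$ bounds its distance to a solution.

**Limitation of existing work.** The available results leave the question open for three reasons.

⋄ **Lower bounds.** The standard hard instances [7, 10] come from linear equations, or from saddle problems with a Euclidean dual ball. They are transferred to inequality constraints by writing an equation as two inequalities, see [14, Section 1]. The resulting problems have no Slater point.

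⋄ **Number of constraints.** The usual complexity for (CP) is of order $1/\varepsilon$ [3, 16]. For the orthant, Xu [14] comes within logarithmic factors of the unconstrained rates, at a cost that grows with the number of constraints. Zhang and Lan [15] use $\mathcal O(\varepsilon^{-1/2})$ full Jacobians, but $\mathcal O(1/\varepsilon)$ matrix-vector products.

⋄ **Regularity assumptions.** For semidefinite programs, Ding and Grimmer [2] prove that spectral bundle methods take $\mathcal O(\varepsilon^{-3})$ iterations. Their faster rates, namely $\mathcal O(1/\varepsilon)$ and eventual linear convergence, require strict complementarity.

**Our approach.** A constraint with slack $\delta$ at the Slater point must change by $\delta/2$ to become nearly active, while the whole vector $g$ changes by at most $M_gD$. Hence at most $4\chi^2$ constraints, or eigenvalues, are nearly active at any relevant point. We query the Jacobian on this small subspace and obtain a quadratically accurate model of an exact penalty. To get the sharp dependence on $\chi$, we then learn only the directions in which a dual iterate reaches a prescribed ceiling. A single energy inequality bounds both the error and the number of such directions.

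**Our contribution.** The results are as follows.

(a) For nonlinear $g$ and $\mathcal K\in\{\mathbb R^n_+,\mathbb S^n_+\}$, we obtain feasible points converging at the rate $\mathcal O(1/k^2)$, and linearly if $F$ is strongly convex (Theorem 3.2). The number of oracle calls per iteration is bounded in terms of $\chi$ alone.

(b) For affine $g$, we prove matching upper and lower bounds in both $\chi$ and $\varepsilon$ for all three cones, with no logarithmic gap (Theorem 4.4). The semidefinite cone has four regimes.

(c) For affine inequalities, we compute an exact solution with at most $48\chi^2+1$ calls (Proposition 4.3).

(d) For the second-order cone, we confirm that both orders in [16] are optimal under Slater's condition (Theorem 4.4 and Proposition 4.5).

**Comparison with the most related work.** Firstly, Karmarkar, O'Carroll, and Sidford [5] solve ball-simplex matrix games with $\tilde{\mathcal O}(\varepsilon^{-2/3})$ products, matching the lower bound of Kornowski and Shamir [6]. The exponent $2/3$ for the orthant is theirs, and [5] needs only a bound on the row norms. We also take from [5] the idea of handling a learned part of the matrix exactly. The ceiling rule and the saturation at $\chi^2$ appear to be new.

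Secondly, eigenspace models come from spectral bundle methods [4], and their quadratic accuracy under an eigenvalue gap is the subject of a lemma in [2]. Our observation is that Slater's condition supplies the required separation globally, with bounded rank. Accelerating such a model is standard [8, Section 2.3].

Thirdly, our feasibility step is a radial projection as in [11]. Algorithm 2 is built on the forward-backward-forward and hybrid extragradient steps of [12, 13]. Proposition 4.3 combines constraint generation [1] with a perceptron-type potential [9]. The lower bounds embed the classical chain of [7, 10] in each cone, and for $\mathbb L^n$ this is little more than a rescaling.

To our knowledge, no dimension-free $o(1/\varepsilon)$ bound on products was known for semidefinite constraints under Slater's condition alone. For the orthant, our bounds improve on the order $\varepsilon^{-2/3}$ once $\varepsilon$ is small relative to the margin. All our results count oracle calls, and subproblems with known data are solved exactly. For nonlinear $g$, we do not claim that the powers of $\chi$ are optimal.

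**Paper outline.** Section 2 gives the setting and two basic lemmas. Section 3 treats nonlinear constraints, and Section 4 determines the complexity for affine constraints. The proofs for Sections 3 and 4 are in the appendices.

## 2. Background and the Nearly Active Subspace

### 2.1. Basic concepts

We write $\mathbb B$ for the unit ball of $\mathbb E$, $\mathcal K^*$ for the dual cone, and $Z\preceq Z'$ if $Z'-Z\in\mathcal K$. Matrices carry the Frobenius norm, and $\|\cdot\|_{\rm op}$ denotes an operator norm. The orthogonal projector onto a subspace $N$ is $\Pi_N$. The Lagrange function is $\mathcal L(x,y):=F(x)+\langle y,g(x)\rangle$.

For the orthant, we identify $\mathbb E$ with the diagonal $n\times n$ matrices. Then $\mathbb R^n_+$ and $\mathbb S^n_+$ both consist of the positive semidefinite elements of $\mathbb E$, and we call them *matrix cones*. We set
$$\lambda_+(Z):=\max\{0,\lambda_{\max}(Z)\}=\max_{\|v\|\le1}v^\top Zv.$$

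### 2.2. Fundamental assumptions and oracle

**Assumption 2.1.** The function $f$ is convex and $L_f$-smooth, and $h$ is proper, closed, and convex. The map $g$ is differentiable and satisfies $\|g(x)-g(\hat x)\|\le M_g\|x-\hat x\|$. For each $y\in\mathcal K^*$, the function $\langle y,g(\cdot)\rangle$ is convex and $L_g\|y\|$-smooth.

**Assumption 2.2.** We are given $x^0\in\operatorname{dom}F$ and $\delta,D,V>0$ such that, for some solution $x^\star$,
$$g(x^0)+\delta\mathbb B\subseteq-\mathcal K,\qquad\|x^0-x^\star\|\le D,\qquad F(x^0)-F^\star\le V.$$

The Lipschitz inequality in Assumption 2.1 is the one used in the proofs of [16], where it is derived from componentwise bounds. For a matrix cone, the inclusion in Assumption 2.2 is equivalent to $g(x^0)\preceq-\delta I$.

We put $\chi:=M_gD/\delta$. An *$\varepsilon$-solution* is a feasible point $x$ with $F(x)-F^\star\le\varepsilon V$. One *oracle call* at $(x,y)\in\mathbb R^p\times\mathbb E$ returns $\nabla f(x)$, $g(x)$, and $g'(x)^*y$. A method knows $h$, $\mathcal K$, $x^0$, and the constants above.

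Requiring exact feasibility is harmless. Suppose that $F(x)-F^\star\le\varepsilon V$ and $\operatorname{dist}(g(x),-\mathcal K)\le\varepsilon\delta$. Then $g(x)+\varepsilon g(x^0)\in-\mathcal K$, so $(x+\varepsilon x^0)/(1+\varepsilon)$ is a $2\varepsilon$-solution. Our lower bounds therefore also cover the approximate feasibility criterion of [16].

### 2.3. Exact penalties and feasibility

**Lemma 2.3.** *For $i=1,\dots,m$, let $u_i\in\operatorname{dom}F$, $S_i\in\mathcal K$, and $\nu_i>0$ satisfy $g(u_i)\preceq-S_i$ and $F(u_i)-F^\star\le\nu_i$. Suppose that $S:=\sum_iS_i/\nu_i\in\operatorname{int}\mathcal K$. Define*
$$Y:=\{y\in\mathcal K^*:\langle y,S\rangle\le m\},\qquad P(x):=\max_{y\in Y}\mathcal L(x,y),$$
$$\sigma(x):=\min\{s\ge0:g(x)\preceq sS\},\qquad\pi(x):=\frac{x+\sigma(x)\sum_iu_i/\nu_i}{1+\sigma(x)\sum_i1/\nu_i}.$$
*Then $P(x^\star)=F^\star$. For every $x\in\operatorname{dom}F$, the point $\pi(x)$ is feasible and*
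$$0\le F(\pi(x))-F^\star\le P(x)-F^\star.\tag{2.1}$$

*Proof.* The set $Y$ is compact because $S\in\operatorname{int}\mathcal K$. Since $\mathcal K^{**}=\mathcal K$, for $s\ge0$ we have $g(x)\preceq sS$ if and only if $\langle y,g(x)\rangle\le ms$ on $Y$. Thus $P=F+m\sigma$, and $P(x^\star)=F^\star$.

Let $c\ge1$ be the denominator of $\pi(x)$. By $\mathcal K$-convexity, $c\,g(\pi(x))\preceq g(x)-\sigma(x)S\preceq0$, so $\pi(x)$ is feasible. Convexity of $F$ now gives
$$0\le c\,[F(\pi(x))-F^\star]\le F(x)-F^\star+m\sigma(x).\qquad\square$$

### 2.4. The nearly active subspace and its key property

For a matrix cone, let $N(x)\subseteq\mathbb R^n$ be the span of the eigenvectors of $g(x)$ with eigenvalues greater than $-\delta/2$. For the orthant, this is a coordinate subspace.

**Lemma 2.4.** *For every $x$, we have $\dim N(x)\le4M_g^2\|x-x^0\|^2/\delta^2$. If $x$ is feasible, then $g(x)\preceq-\frac\delta2(I-\Pi_{N(x)})$.*

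*Proof.* Let $v_1,\dots,v_r$ be orthonormal eigenvectors spanning $N(x)$. The matrices $v_iv_i^\top$ are orthonormal, and $\langle v_iv_i^\top,g(x)-g(x^0)\rangle>\delta/2$. Bessel's inequality gives $r\delta^2/4\le\|g(x)-g(x^0)\|^2\le M_g^2\|x-x^0\|^2$. The second claim follows from the spectral decomposition of $g(x)\preceq0$. $\square$

## 3. An Accelerated Algorithm and Convergence Guarantees

In this section, $\mathcal K$ is a matrix cone and $g$ may be nonlinear.

### 3.1. Intuition and derivation

Apply Lemma 2.3 with the single triple $(u_1,S_1,\nu_1)=(x^0,\delta I,V)$. This gives
$$P(x)=F(x)+\frac V\delta\lambda_+(g(x)),\qquad\pi(x)=\frac{\delta x+\lambda_+(g(x))\,x^0}{\delta+\lambda_+(g(x))}.$$
Linearizing $g$ inside $P$ would require its whole Jacobian. We linearize only its compression to the nearly active subspace. With $\Pi:=\Pi_{N(\hat x)}$, define the convex model
$$\ell(x;\hat x):=f(\hat x)+\langle\nabla f(\hat x),x-\hat x\rangle+h(x)+\frac V\delta\lambda_+\big(\Pi[g(\hat x)+g'(\hat x)(x-\hat x)]\Pi\big).$$

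**Lemma 3.1.** *Let $L:=L_f+\frac V\delta\big(L_g+\frac{4M_g^2}\delta\big)$. For all $x$ and $\hat x$,*
$$\ell(x;\hat x)\le P(x)\le\ell(x;\hat x)+\tfrac L2\|x-\hat x\|^2.$$

### 3.2. The full algorithm

**Algorithm 1** (Accelerated method on nearly active subspaces).

Set $z^0:=x^0$. For $k=0,1,\dots$, let $\tau_k:=2/(k+2)$ and update
$$\begin{cases}\hat x^k:=(1-\tau_k)x^k+\tau_kz^k,\\ x^{k+1}:=\arg\min_x\big\{\ell(x;\hat x^k)+\frac L2\|x-\hat x^k\|^2\big\},\\ z^{k+1}:=x^k+(x^{k+1}-x^k)/\tau_k.\end{cases}$$
After $k$ iterations, return $\pi(x^k)$.

**Per-iteration complexity.** One call gives $\nabla f(\hat x^k)$ and $g(\hat x^k)$. The model is then determined, up to a constant, by the products $g'(\hat x^k)^*y$ for $y$ in a basis of $\{y\in\mathbb E:y=\Pi y\Pi\}$. With $r:=\dim N(\hat x^k)$, this takes $r$ calls for the orthant and $r(r+1)/2$ calls for the semidefinite cone.

### 3.3. Convergence rates

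The following theorem and Lemma 3.1 are proved in Appendix A.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold for a matrix cone.*

*(a) For every $k\ge1$, the point $\pi(x^k)$ is feasible and*
$$F(\pi(x^k))-F^\star\le\frac{2}{(k+1)^2}\Big(L_fD^2+\frac{L_gD^2}{\delta}V+4\chi^2V\Big).$$

*(b) Suppose that $F$ is $\mu$-strongly convex. Restart Algorithm 1 from its current iterate every $\lceil\sqrt{8L/\mu}\rceil$ iterations, keeping $P$ and $\pi$ fixed. After $s\ge1$ rounds, the output is feasible and its objective residual is at most $2^{-s-1}\mu D^2$.*

*In both cases, each iteration uses $\mathcal O(1+\chi^2)$ calls for $\mathbb R^n_+$ and $\mathcal O(1+\chi^4)$ calls for $\mathbb S^n_+$.*

The order $1/k^2$ in (a) is optimal, since it is optimal without constraints [8].

*Remark 3.3.* Suppose that a point of margin $\delta$ is only known to exist in a given compact convex subset of $\operatorname{dom}F$ of diameter $D$. The function $\lambda_{\max}(g(\cdot))$ is convex and $M_g$-Lipschitz, so $\mathcal O(1+\chi^2)$ projected subgradient steps find a point of margin $\delta/2$. This cost does not depend on $\varepsilon$.

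## 4. Exact Complexity for Affine Constraints

We now let $g$ be affine and $f=0$, so that $F$ is known. After translating and scaling, we may assume
$$x^0=0,\qquad D=M_g=V=1,\qquad\delta=1/\chi,\qquad g(x)=Ax+g(0),\qquad\|A\|_{\rm op}\le1.$$
We take $\chi\ge1$. For the upper bounds, we add the indicator of the unit ball to $F$, which does not change $F^\star$. Lemma 2.4 then gives $\dim N(u)\le4\chi^2$ for all $u\in\operatorname{dom}F$.

### 4.1. Intuition and derivation

If $A^*$ is known on a subspace $W\subseteq\mathbb E$, then the corresponding part of $\langle y,Ax\rangle$ can be treated implicitly. An extragradient method then needs to move its dual center $b$ only within $W^\perp$. We keep $b$ below a ceiling $\Gamma$ on a subspace $N$. Whenever $b$ touches the ceiling, we enlarge $W$ so that $b$ stops moving in the contact direction. A low ceiling gives fast convergence but more contacts.

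The input consists of:

- a set $Y$ and a map $\pi$ from Lemma 2.3;
- a subspace $N\subseteq\mathbb R^n$ with projector $\Pi\in\mathbb E$;
- a matrix $\Gamma=\Pi\Gamma\Pi\in\mathbb E$ that is positive definite on $N$;
- a subspace $W_0\subseteq\mathbb E$ on which $A^*$ is already known;
- a weight $w>0$ and a tolerance $\zeta>0$.

The *contact space* of $b$ is $E(b):=\{v\in N:(\Gamma-\Pi b\Pi)v=0\}$.

**Algorithm 2** (Extragradient method with a dual ceiling).

Set $(a,b):=(0,0)$. Repeat Steps 1–4 until the step-sizes $\alpha$ sum to at least $w/\zeta$.

1. Let $T:=\Pi-\Pi_{E(b)}$ and $W:=W_0+\{\Pi y\Pi-TyT:y\in\mathbb E\}$. Query $A^*$ on the new directions of $W$. Let $R:\mathbb E\to\mathbb E$ be the orthogonal projector onto $W^\perp$.
2. Compute a saddle point $(x,y)\in\mathbb R^p\times Y$ of
$$F(x)+\langle y,\,g(0)+(\mathrm{Id}-R)Ax+RAa\rangle+\langle A^*Rb,x\rangle+\frac w2\|x-a\|^2-\frac1{2w}\|R(y-b)\|^2.$$
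3. Set $d:=a-x$, $e:=R(b-y)$, $v_x:=wd-A^*e$, and $v_y:=RAd+e/w$.
4. Take the largest $\alpha\in[0,1]$ with $\Pi(b-\alpha wv_y)\Pi\preceq\Gamma$. Update $a:=a-\alpha v_x/w$ and $b:=b-\alpha wv_y$.

Return $\pi(\bar x)$, where $\bar x$ is the $\alpha$-weighted average of the points $x$.

The saddle point exists because $Y$ is compact and the function is closed and strongly convex in $x$, and continuous and concave in $y$. The map $(\mathrm{Id}-R)A$ is known from Step 1, so Steps 2 and 3 each need one call.

When $N=\{0\}$ and $W_0=\{0\}$, we have $R=\mathrm{Id}$ and $\alpha=1$. In that case the algorithm and the next lemma apply to any proper cone, with $\Gamma$ and $\Pi y\Pi$ read as zero.

### 4.2. Analysis of one run

**Lemma 4.1.** *Suppose that*
$$\langle\Gamma,y\rangle+\|y-\Pi y\Pi\|^2\le w^2/2\qquad\text{for all }y\in Y.\tag{4.1}$$
*Then Algorithm 2 returns a $\zeta$-solution, and its final contact space $E$ satisfies*
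$$\langle\Gamma,\Pi_E\rangle\le2w\operatorname{dist}(\Pi_E,W_0).\tag{4.2}$$
*With $j:=\dim E$, it uses $\mathcal O(1+w/\zeta+j\dim N)$ calls. For the orthant, it uses $\mathcal O(1+w/\zeta+j)$ calls.*

For the semidefinite cone, an approximate solution confines the relevant multipliers to a neighborhood of the matrices supported on its nearly active subspace. This leads to the following halving step.

**Lemma 4.2.** *Let $\mathcal K=\mathbb S^n_+$, $0<\nu\le\nu_0\le1$, and $\theta\ge\nu$. Suppose that we have a $\nu$-solution $u$ and a $\nu_0$-solution $u_0$, and that $A^*$ is known on $W_0:=\{y:y=\Pi_{N(u_0)}\,y\,\Pi_{N(u_0)}\}$. Then a $(\nu/2)$-solution can be computed with*
$$\mathcal O\Big(\frac{\chi\sqrt\theta}{\nu}+\chi^2\min\Big\{\chi^2,\frac{\nu_0}\theta\Big\}\Big)\ \text{ calls.}$$

### 4.3. The optimal complexity

For the orthant, the dependence on the accuracy eventually disappears.

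**Proposition 4.3.** *For $\mathcal K=\mathbb R^n_+$, a deterministic method computes an exact solution with at most $48\chi^2+1$ calls.*

Let $\mathcal C_{\rm LP}(\chi,\varepsilon)$ be the least number of calls within which some deterministic method finds an $\varepsilon$-solution of every instance of this section with ratio $\chi$ and $\mathcal K=\mathbb R^n_+$, for all $p$ and $n$. Define $\mathcal C_{\rm SDP}$ and $\mathcal C_{\rm SOC}$ in the same way for $\mathbb S^n_+$ and $\mathbb L^n$.

**Theorem 4.4.** *For all $\chi\ge16$ and $0<\varepsilon\le1/16$, with absolute implied constants,*
$$\begin{aligned}\mathcal C_{\rm SOC}(\chi,\varepsilon)&=\Theta(\chi/\varepsilon),\\ \mathcal C_{\rm SDP}(\chi,\varepsilon)&=\Theta\big(\min\{\chi/\varepsilon,\ (\chi^2/\varepsilon)^{2/3},\ \chi^4+\chi/\sqrt\varepsilon\}\big),\\ \mathcal C_{\rm LP}(\chi,\varepsilon)&=\Theta\big(\min\{(\chi/\varepsilon)^{2/3},\ \chi^2\}\big).\end{aligned}$$
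*The lower bounds hold already for linear $F$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The four semidefinite regimes are:

| Accuracy | $\varepsilon\ge\chi^{-1}$ | $\chi^{-4}\le\varepsilon\le\chi^{-1}$ | $\chi^{-6}\le\varepsilon\le\chi^{-4}$ | $\varepsilon\le\chi^{-6}$ |
|---|---|---|---|---|
| Order of $\mathcal C_{\rm SDP}$ | $\chi/\varepsilon$ | $\chi^{4/3}\varepsilon^{-2/3}$ | $\chi^4$ | $\chi/\sqrt\varepsilon$ |

Thus, at a fixed ratio $\chi$, semidefinite constraints are easier than second-order cone constraints. This is consistent with the arrow-matrix representation of $\mathbb L^n$, which replaces $t$ by $tI$ and can multiply $M_g$ by a factor of order $\sqrt n$.

The linear rate of Theorem 3.2(b) also fails for the second-order cone.

**Proposition 4.5.** *Let $\chi\ge16$ and $0<\varepsilon\le1/16$. For the second-order cone, with affine $g$, a known $1$-strongly convex quadratic $F$, $D=\sqrt2$, and $V=1$, every deterministic method needs at least $\lfloor\chi/(91\sqrt\varepsilon)\rfloor$ calls in the worst case to find an $\varepsilon$-solution.*

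## Appendix A. Analysis of Algorithm 1

### A.1. The proof of Lemma 3.1

For $\|v\|\le1$, Assumption 2.1 shows that $x\mapsto v^\top g(x)v$ is convex and $L_g$-smooth. Comparing it with its linearization and maximizing over $v\in N(\hat x)$ with $\|v\|\le1$ gives
$$0\le\lambda_+(\Pi g(x)\Pi)-\lambda_+\big(\Pi[g(\hat x)+g'(\hat x)(x-\hat x)]\Pi\big)\le\tfrac{L_g}2\|x-\hat x\|^2.\tag{A.1}$$

Put $Z:=g(x)-g(\hat x)$. For $\|v\|\le1$, let $v_1:=\Pi v$ and $v_2:=v-v_1$. We have $v_2^\top g(\hat x)v_1=0$ and $\|2v_1+v_2\|\le2$. Therefore
$$\begin{aligned}v^\top g(x)v&=v_1^\top g(x)v_1+v_2^\top g(\hat x)v_2+v_2^\top Z(2v_1+v_2)\\&\le\lambda_+(\Pi g(x)\Pi)-\tfrac\delta2\|v_2\|^2+2\|Z\|\|v_2\|\\&\le\lambda_+(\Pi g(x)\Pi)+\tfrac2\delta\|Z\|^2.\end{aligned}$$
It follows that
$$0\le\lambda_+(g(x))-\lambda_+(\Pi g(x)\Pi)\le\tfrac{2M_g^2}\delta\|x-\hat x\|^2.\tag{A.2}$$
Add (A.1) and (A.2), multiply by $V/\delta$, and use the convexity and $L_f$-smoothness of $f$. $\square$

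### A.2. The proof of Theorem 3.2

Lemma 3.1 and the $L$-strong convexity of the subproblem give, for every $x$,
$$P(x^{k+1})\le P(x)+\tfrac L2\|x-\hat x^k\|^2-\tfrac L2\|x-x^{k+1}\|^2.$$
Take $x:=(1-\tau_k)x^k+\tau_kx^\star$ and let $\Delta_k:=P(x^k)-F^\star\ge0$. By convexity of $P$,
$$\Delta_{k+1}\le(1-\tau_k)\Delta_k+\tfrac{L\tau_k^2}2\big(\|z^k-x^\star\|^2-\|z^{k+1}-x^\star\|^2\big).$$
Since $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, induction yields
$$\tfrac{(k+1)^2}4\Delta_k+\tfrac L2\|z^k-x^\star\|^2\le\tfrac L2\|z^0-x^\star\|^2\qquad(k\ge1).\tag{A.3}$$
Together with (2.1), this proves (a).

The derivation of (A.3) is valid for any starting point $z^0\in\operatorname{dom}F$. In case (b), $P$ is $\mu$-strongly convex, so at the end of a round
$$\tfrac\mu2\|x^k-x^\star\|^2\le\Delta_k\le\tfrac\mu4\|z^0-x^\star\|^2.$$
Each round therefore halves the squared distance to $x^\star$, and (b) follows from (2.1).

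In both cases, (A.3) keeps every $z^k$ within distance $D$ of $x^\star$. The points $x^k$ and $\hat x^k$ are convex combinations of the points $z^i$, so $\|\hat x^k-x^0\|\le2D$. Lemma 2.4 gives $\dim N(\hat x^k)\le16\chi^2$, which proves the call counts. $\square$

## Appendix B. Upper Bounds for Affine Constraints

### B.1. The proof of Lemma 4.1

*Number of calls.* Step 4 maintains $\Pi b\Pi\preceq\Gamma$. The map $y\mapsto\Pi y\Pi-TyT$ is an orthogonal projector on $\mathbb E$ whose range lies in $W$. Since $v_y\in W^\perp$, we have $\Pi v_y\Pi=Tv_yT$. Thus a step preserves the current contact space, and the spaces $E(b)$ and $W$ are nested.

Suppose that a step does not enlarge the contact space. Then $\Gamma-\Pi(b-\alpha wv_y)\Pi$ is positive definite on the range of $T$, and remains so for slightly larger $\alpha$. Maximality forces $\alpha=1$. Hence there are at most $\lceil w/\zeta\rceil+j$ iterations. The dimension of $W$ grows by at most $j\dim N$ in total, and by at most $j$ for the orthant. This gives the stated counts.

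*One iteration.* Fix $y'\in Y$. The optimality conditions of Step 2 are
$$v_x\in\partial F(x)+A^*y\qquad\text{and}\qquad\langle g(x)+v_y,\,y'-y\rangle\le0.$$
Since $\mathcal L(x^\star,y)\le F^\star$, they imply
$$\langle v_x,x-x^\star\rangle+\langle v_y,y-y'\rangle\ge\mathcal L(x,y')-F^\star.\tag{B.1}$$
Let $\omega:=w\|d\|^2+\|e\|^2/w$. We have $Rv_y=v_y$ and $Re=e$, so the cross terms cancel in both of the following expressions:
$$\langle v_x,a-x\rangle+\langle v_y,b-y\rangle=\omega,\qquad\frac{\|v_x\|^2}w+w\|v_y\|^2=\omega+\frac{\|A^*e\|^2}w+w\|RAd\|^2\le2\omega.\tag{B.2}$$
Define $\Phi(a,b):=\frac w2\|a-x^\star\|^2+\frac1{2w}\|b-y'\|^2$, and let $(a^+,b^+)$ be the updated center. Expanding the squares and using (B.1), (B.2), and $\alpha\le1$, we get
$$\begin{aligned}\Phi(a^+,b^+)&\le\Phi(a,b)-\alpha[\omega+\mathcal L(x,y')-F^\star]+\alpha^2\omega\\&\le\Phi(a,b)-\alpha[\mathcal L(x,y')-F^\star].\end{aligned}$$

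*Summation.* Let $b$ now be the final dual center, and let $\Sigma\ge w/\zeta$ be the sum of the step-sizes. Summing, and using convexity and $\|x^\star\|\le1$, gives
$$\Sigma\,[\mathcal L(\bar x,y')-F^\star]\le\frac w2+\frac1w\Big(\langle b,y'\rangle-\frac12\|b\|^2\Big).$$
Since $y'\in\mathcal K^*$ and $\Pi b\Pi\preceq\Gamma$, condition (4.1) yields
$$\begin{aligned}\langle b,y'\rangle&=\langle\Pi b\Pi,y'\rangle+\langle b,y'-\Pi y'\Pi\rangle\\&\le\langle\Gamma,y'\rangle+\|y'-\Pi y'\Pi\|^2+\tfrac14\|b\|^2\le\tfrac12w^2+\tfrac14\|b\|^2.\end{aligned}$$
The iterates do not depend on $y'$. Maximizing over $y'\in Y$ and using (2.1), we obtain
$$0\le\Sigma\,[P(\bar x)-F^\star]\le w-\frac{\|b\|^2}{4w}.$$
Thus $\pi(\bar x)$ is a $\zeta$-solution, and $\|b\|\le2w$.

Finally, every increment of $b$ is orthogonal to $W_0$. By the definition of $E$,
$$\langle\Gamma,\Pi_E\rangle=\langle b,\Pi_E\rangle\le\|b\|\operatorname{dist}(\Pi_E,W_0),$$
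which proves (4.2). $\square$

### B.2. The proof of Lemma 4.2

Let $N:=N(u)$, $\Pi:=\Pi_N$, $Q:=I-\Pi$, and $Q_0:=I-\Pi_{N(u_0)}$. By Lemma 2.4, we can apply Lemma 2.3 to the triples $(0,\delta I,1)$, $(u_0,\frac\delta2Q_0,\nu_0)$, and $(u,\frac\delta2Q,\nu)$. This gives
$$Y=\Big\{y\succeq0:\ \operatorname{tr}y+\frac{\langle Q_0,y\rangle}{2\nu_0}+\frac{\langle Q,y\rangle}{2\nu}\le3\chi\Big\}.$$
Run Algorithm 2 with
$$\Gamma:=\chi\theta\,\Pi\Big(I+\frac{Q_0}{2\nu_0}\Big)\Pi,\qquad w:=6\chi\sqrt\theta,\qquad\zeta:=\nu/2.$$

We first verify (4.1). For $y\in Y$, the inequality $y^2\preceq(\operatorname{tr}y)\,y$ and the arithmetic-geometric mean inequality give
$$\|y-\Pi y\Pi\|^2\le2\|Qy\|^2\le2(\operatorname{tr}y)\langle Q,y\rangle\le9\chi^2\nu.$$
Moreover, $\Pi y\Pi\preceq2y+2QyQ$, because $\Pi=I-Q$ and $y\succeq0$. Using $\nu\le\nu_0$, we get
$$\langle\Gamma,y\rangle\le\chi\theta\Big(\operatorname{tr}y+\frac{\langle Q_0,y\rangle+\langle Q,y\rangle}{\nu_0}\Big)\le6\chi^2\theta.$$
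As $\nu\le\theta$, the two bounds sum to at most $15\chi^2\theta\le w^2/2$.

It remains to bound $j=\dim E$. Put $s:=\langle Q_0,\Pi_E\rangle$. Then $\operatorname{dist}(\Pi_E,W_0)^2\le2\|Q_0\Pi_E\|^2=2s$, so (4.2) gives
$$\chi\theta\sqrt{2js/\nu_0}\le\chi\theta\Big(j+\frac s{2\nu_0}\Big)\le12\chi\sqrt{2\theta s}.$$
If $s=0$, the second inequality forces $j=0$. Otherwise, $j\le144\nu_0/\theta$. Also $j\le\dim N\le4\chi^2$. Lemma 4.1 now gives the claim. $\square$

### B.3. The proof of Proposition 4.3

We maintain a set $J$ of indices whose constraints are known, and a feasible point $u$. Initially $J=\emptyset$ and $u=0$. Define
$$X:=\{x:F(x)\le F(u),\ g_i(x)\le0\ \text{for }i\in J\},\qquad\psi(x):=\frac12\|x\|^2+\frac\delta4\sum_{i\in J}\Big(g_i(x)+\frac{3\delta}4\Big).$$
The set $X$ is closed, convex, and contains $x^\star$. Let $x$ minimize $\psi$ over $X$, and put $\Psi:=\psi(x)$. Initially $\Psi=0$. Using $g_i(0)\le-\delta$ and $\frac\delta4(s-\frac\delta4)\le s^2/4$, we always have
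$$\Psi\le\psi(x^\star)\le\tfrac12+\tfrac14\|Ax^\star\|^2\le\tfrac34.\tag{B.3}$$

An iteration queries $g(x)$ and then performs one of the two updates below. We mark the new quantities by a superscript $+$. Both updates give $X^+\subseteq X$, so strong convexity yields $\psi(x^+)\ge\Psi+\frac12s^2$, where $s:=\|x^+-x\|$.

*Case 1: $g_i(x)>-\delta/2$ for some $i\notin J$.* Query the $i$-th row of $A$ and add $i$ to $J$. Since $g_i$ is $1$-Lipschitz,
$$\Psi^+\ge\Psi+\frac{s^2}2+\frac\delta4\Big(\frac\delta4-s\Big)\ge\Psi+\frac{\delta^2}{32}.$$

*Case 2: $g_i(x)\le-\delta/2$ for all $i\notin J$.* All the unknown constraints hold on the closed ball of radius $\delta/2$ about $x$. Let $u^+$ minimize $F$ on this ball subject to the constraints in $J$. It is feasible, and $F(u^+)\le F(x)\le F(u)$.

If $s<\delta/2$, then $x^+$ is a feasible point in the interior of the ball with $F(x^+)\le F(u^+)$. It is a local, hence global, solution of (CP), and we stop. Otherwise $\Psi^+\ge\Psi+\delta^2/8$.

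By (B.3), at most $24\chi^2$ iterations precede the last one. Each uses at most two calls, and the last uses one. $\square$

### B.4. The upper bounds of Theorem 4.4

*Any proper cone.* Apply Lemma 2.3 to the triple $(0,-g(0),1)$. For $y\in\mathcal K^*$, Assumption 2.2 gives $\langle y,-g(0)\rangle\ge\delta\|y\|$, so $\|y\|\le\chi$ on $Y$. Lemma 4.1 with $N=\{0\}$, $W_0=\{0\}$, $w=\sqrt2\chi$, and $\zeta=\varepsilon$ gives $\mathcal O(\chi/\varepsilon)$ calls.

*The orthant.* Use the triple $(0,\delta I,1)$, so that $Y=\{y\succeq0:\operatorname{tr}y\le\chi\}$. Take
$$N=\mathbb R^n,\qquad W_0=\{0\},\qquad\Gamma=\chi\theta I,\qquad w=\chi\sqrt{2\theta},\qquad\zeta=\varepsilon.$$
Then (4.1) holds. Inequality (4.2) reads $\chi\theta j\le2w\sqrt j$, so $j\le8/\theta$. The number of calls is $\mathcal O(1+\chi\sqrt\theta/\varepsilon+1/\theta)$, which is $\mathcal O((\chi/\varepsilon)^{2/3})$ for $\theta=(\varepsilon/\chi)^{2/3}$. Proposition 4.3 gives the other bound.

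*The semidefinite cone.* Start with $u=u_0=0$ and $\nu=\nu_0=1$. Here $N(u_0)=\{0\}$, so $W_0=\{0\}$. Keeping $u_0$ fixed, apply Lemma 4.2 with $\theta=(\chi\nu)^{2/3}\ge\nu$ until $\nu\le\varepsilon$. A stage costs $\mathcal O((\chi^2/\nu)^{2/3})$ calls. These costs grow geometrically, so their sum is $\mathcal O((\chi^2/\varepsilon)^{2/3})$.

In particular, $\mathcal O(\chi^4)$ calls produce a $\chi^{-4}$-solution. Take it as the new $u=u_0$, with $\nu=\nu_0=\chi^{-4}$. Query $A^*$ on the corresponding $W_0$, which takes $\mathcal O(\chi^4)$ further calls. Then apply Lemma 4.2 with $\theta=\nu$, again keeping $u_0$ fixed, until $\nu\le\varepsilon$. Since
$$\chi^2\min\{\chi^2,\nu_0/\nu\}\le\chi^2\sqrt{\chi^2\nu_0/\nu}=\chi/\sqrt\nu,$$
each of these stages costs $\mathcal O(\chi/\sqrt\nu)$ calls. The total is $\mathcal O(\chi^4+\chi/\sqrt\varepsilon)$. $\square$

## Appendix C. Lower Bounds

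### C.1. A technical lemma

We use the following form of the resisting-oracle construction of [7, 10].

**Lemma C.1.** *Let $q\ge1$ be an integer, let $\mathbb H$ be a Euclidean space with $\dim\mathbb H\ge2q$, let $\eta_0\in\mathbb H$ be a unit vector, and let $\beta>0$. Consider a deterministic method that makes fewer than $q$ queries $(z,y)\mapsto(Bz,B^*y)$ to a linear map $B:\mathbb R^{2q}\to\mathbb H$ and outputs $\hat z$. Then there are $B$ with $\|B\|_{\rm op}\le1$ and $z^\star$ such that $\rho(z):=Bz-\beta\eta_0$ satisfies*
$$\rho(z^\star)=0,\qquad\|z^\star\|=2q\beta,\qquad\|\rho(\hat z)\|>\beta/2.$$

*Proof.* Let $\gamma:=1/(2\sqrt q)$. For orthonormal families $\xi_1,\dots,\xi_q\in\mathbb R^{2q}$ and $\eta_0,\dots,\eta_{q-1}\in\mathbb H$, define
$$Bz:=\gamma\langle\xi_1,z\rangle\eta_0+\frac12\sum_{i=1}^{q-1}\langle\xi_{i+1}-\xi_i,z\rangle\eta_i.$$
This map is bidiagonal with entries of modulus at most $1/2$, so $\|B\|_{\rm op}\le1$. The point $z^\star:=(\beta/\gamma)\sum_i\xi_i$ has the first two properties.

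We may assume that there are exactly $q-1$ queries. At query $(z_k,y_k)$, choose
$$\xi_k\perp\{z_1,\dots,z_k,\xi_1,\dots,\xi_{k-1}\},\qquad\eta_k\perp\{y_1,\dots,y_k,\eta_0,\dots,\eta_{k-1}\}.$$
At the end, choose $\xi_q$ orthogonal to all $z_k$, to all earlier $\xi_i$, and to $\hat z$. The dimensions allow these choices. The answers $Bz_k$ and $B^*y_k$ involve only $\xi_1,\dots,\xi_k$ and $\eta_0,\dots,\eta_{k-1}$, so they can be given at time $k$ and agree with the final $B$.

Let $y:=\eta_0+2\gamma\sum_{i=1}^{q-1}\eta_i$. Then $\|y\|^2\le2$ and $B^*y=\gamma\xi_q$. Hence $\langle y,\rho(\hat z)\rangle=-\beta$, and $\|\rho(\hat z)\|\ge\beta/\sqrt2$. $\square$

### C.2. The lower bounds of Theorem 4.4

Let $\kappa:=8/\chi\le1/2$ and $r:=\lfloor\kappa^{-2}\rfloor\ge4$, and let $j\in\{1,\dots,r\}$. The variable is $x=(z,t)$, the objective is $F(x)=t$, and $x^0=(0,1)$. We use four constraints.

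**(I) Second-order cone.** Take $\beta=2\kappa\varepsilon$, $\dim\mathbb H=\lceil1/\beta\rceil$, and $-g(x)=(\kappa t,\rho(z))$. Feasibility means $\kappa t\ge\|\rho(z)\|$.

**(II) Orthant.** Take $\mathbb H=\mathbb R^j$, $\eta_0=\mathbf 1/\sqrt j$, $\beta=2\kappa\varepsilon\sqrt j$, and
$$-g(x)=(\kappa t\mathbf 1+\rho(z),\ \kappa t\mathbf 1-\rho(z)).$$
Feasibility means $\kappa t\ge\|\rho(z)\|_\infty$, which implies $\kappa t\ge\|\rho(z)\|/\sqrt j$.

**(III) Semidefinite cone, spectral norm constraint.** Take $\mathbb H=\mathbb R^{r\times j}$, let $\eta_0$ have $j$ singular values equal to $1/\sqrt j$, and set $\beta=2\kappa\varepsilon\sqrt j$. Let
$$-g(x)=\begin{pmatrix}\kappa tI_r&\rho(z)\\\rho(z)^\top&\kappa tI_j\end{pmatrix}.$$
Feasibility means $\kappa t\ge\|\rho(z)\|_{\rm op}$, which implies $\kappa t\ge\|\rho(z)\|/\sqrt j$.

**(IV) Semidefinite cone, quadratic constraint.** Take $\beta=2\kappa\sqrt\varepsilon$, $\mathbb H=\mathbb R^{\lceil1/\beta\rceil}$, and
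$$-g(x)=\begin{pmatrix}\kappa t&\rho(z)^\top\\\rho(z)&\kappa I\end{pmatrix}.$$
By the Schur complement, feasibility means $\kappa^2t\ge\|\rho(z)\|^2$.

In each case, apply Lemma C.1 with
$$q:=\big\lfloor\tfrac12\min\{1/\beta,\ \dim\mathbb H\}\big\rfloor,\tag{C.1}$$
provided that $q\ge1$. One oracle call can be simulated by one query to $B$.

We check that the instances have ratio $\chi$.

- Since $\kappa^2j\le\kappa^2r\le1$, each $g$ is $\sqrt2$-Lipschitz.
- Feasibility forces $t\ge0$, so $(z^\star,0)$ is optimal and $F^\star=0$. Since $\|z^\star\|\le1$, we may take $D=\sqrt2$ and $V=1$.
- In (II)–(IV), $\varepsilon\le1/16$ gives $g(x^0)\preceq-\frac\kappa2I$. In (I), the margin is $(\kappa-\beta)/\sqrt2\ge\kappa/4$.

Thus $\delta=\kappa/4$ is admissible in all four cases, and $M_gD/\delta=8/\kappa=\chi$.

After fewer than $q$ calls, the output $(\hat z,\hat t)$ satisfies $\|\rho(\hat z)\|>\beta/2$. In each case, feasibility then forces $\hat t>\varepsilon$. Hence at least $q$ calls are necessary. It remains to evaluate (C.1).

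Instance (I) gives $\Omega(\chi/\varepsilon)$. Instance (IV) gives $\Omega(\chi/\sqrt\varepsilon)$, and in particular $\mathcal C_{\rm SDP}\ge1$.

In (II), choose $j=\lfloor\min\{(2\kappa\varepsilon)^{-2/3},\kappa^{-2}\}\rfloor\ge4$. Then $1/\beta\ge j$, so
$$q=\lfloor j/2\rfloor=\Omega\big(\min\{(\chi/\varepsilon)^{2/3},\chi^2\}\big).$$

In (III), choose $j=\min\{r,\lceil(\chi\varepsilon)^{-2/3}\rceil\}$, and recall that $r=\Theta(\chi^2)$. If $\varepsilon\ge1/\chi$, then $j=1$ and $\min\{1/\beta,r\}=\Omega(\chi/\varepsilon)$. If $\varepsilon<1/\chi$, then $j\le2(\chi\varepsilon)^{-2/3}$, and
$$1/\beta=\Omega\big((\chi^2/\varepsilon)^{2/3}\big),\qquad\dim\mathbb H=rj=\Omega\big(\min\{(\chi^2/\varepsilon)^{2/3},\chi^4\}\big).$$
Since $\mathcal C_{\rm SDP}\ge1$, the rounding in (C.1) loses at most a factor of two. Combining (III) and (IV) gives
$$\mathcal C_{\rm SDP}=\Omega\big(\min\{\chi/\varepsilon,\ (\chi^2/\varepsilon)^{2/3},\ \chi^4\}+\chi/\sqrt\varepsilon\big),$$
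which implies the stated bound. $\square$

### C.3. The proof of Proposition 4.5

Let $q:=\lfloor\chi/(91\sqrt\varepsilon)\rfloor$, which we may assume is positive. Use the constraint of (I) with $\dim\mathbb H=2q$ and $\beta=8\kappa\varepsilon\le\kappa/2$. The margin is still at least $\kappa/4$. Take $F(x)=\frac12(t+\|x\|^2)$.

We have $\|z^\star\|=2q\beta\le\sqrt{2\varepsilon}$, so $0\le F^\star\le\varepsilon$. The solution has $t^\star\ge0$ and $\|x^\star\|^2\le2\varepsilon$. Hence $\|x^\star-x^0\|\le\sqrt2$ and $F(x^0)-F^\star\le1$.

After fewer than $q$ calls, a feasible output satisfies $\hat t>\beta/(2\kappa)=4\varepsilon$. Its objective value exceeds $2\varepsilon\ge F^\star+\varepsilon$. $\square$
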